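# Where Does the Shared Space End? The Convergent Representation of Contrastive Vision-Language Models for Arbitrary Principal Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

Image and text representations learned by multimodal contrastive learning (MCL) collapse into different subspaces. Yi, Douady and Chen (2026) analyze two hyperplanes and take their intersection as the shared space. Real subspaces meet at hundreds of principal angles, and the shared space is then cut off by a tuned threshold. We ask which principal directions the contrastive loss itself treats as shared. They are the directions whose cosine exceeds an explicit *water level*. For any two subspaces, any temperature and any batch size, we determine the optimal loss over all joint distributions, with an error that does not grow with the dimension or the batch size. In high dimension, every near-optimal representation follows an explicit energy profile, is close to Gaussian after smoothing, and has centroids near the origin. It also gives all positive pairs nearly the same score, far more precisely than a Gaussian would. Cone constraints raise the effective temperature, while the angle between the cones has only a bounded effect.

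## 1. Introduction

Contrastive vision-language models (Radford et al., 2021) embed images and texts in one unit sphere. A useful way to understand their objective is to study the representation that minimizes it, called the *convergent optimal representation* (COR).

For **unimodal** learning, the COR is aligned and uniform (Wang & Isola, 2020). For **multimodal** learning, Yi et al. (2026) observe that the two modalities occupy different subspaces, and they analyze the COR under this constraint. Their theorems assume two hyperplanes and von Mises-Fisher (vMF) marginals, and they minimize the loss of one pair at a time. They conclude that paired samples align in the intersection of the hyperplanes, the *shared space*.

Two hyperplanes have one nonzero principal angle. The subspaces that Yi et al. measure have a whole spectrum $\gamma_1\le\gamma_2\le\cdots$. Their experiments therefore call a direction shared when $\cos\gamma_i>1-\epsilon$, with $\epsilon$ chosen by ablation. This raises a question: **given all the principal angles, where does the loss put the boundary of the shared space, and how does it use the directions inside?**

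We answer this for the full loss and arbitrary distributions. Theorem 1 shows that **one water-filling formula gives the optimal loss at every batch size**. Theorem 2 shows that **the water level is the boundary of the shared space**, and gives the energy of each direction. Theorem 3 adds cones and shows that **their sizes matter, while the angle between them has a bounded effect**. Theorem 4 shows that **the loss equalizes the scores of positive pairs**, which suppresses the mismatch mechanism found by Yi et al.

## 2. Preliminary

Let $\mathbb A,\mathbb B\subseteq\mathbb R^h$ be linear subspaces that are not orthogonal to each other. Their dimensions may differ and their intersection may be trivial. A *representation* is a probability law $\pi$ of a pair $z=(x,y)$ of unit vectors $x\in\mathbb A$, $y\in\mathbb B$. We write $\mathbb E'$ for expectation over an independent copy $z'=(x',y')$. The temperature is $\tau>0$, and $\beta=1/\tau$.

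**Definition 1** (Principal Coordinates). The singular value decomposition gives orthonormal bases $(a_i)$ of $\mathbb A$ and $(b_i)$ of $\mathbb B$ with $a_i\cdot b_j=\sigma_i\mathbb 1_{i=j}$, where $\sigma_i=\cos\gamma_i$ is nonincreasing. Put $\hat x_i=x\cdot a_i$ and $\hat y_i=y\cdot b_i$, and pad all three lists with zeros to a common length $d$. Then $x\cdot y=\sum_i\sigma_i\hat x_i\hat y_i$. We write $\|p\|_\sigma^2=\sum_i\sigma_ip_i^2$.

**Definition 2** (Loss and Capacity). For $N$ pairs, the MCL loss is

$$\mathcal L_{\rm MCL}=\frac1N\sum_{i=1}^N\Big[\log\sum_{j=1}^Ne^{\beta(x_i\cdot y_j-x_i\cdot y_i)}+\log\sum_{j=1}^Ne^{\beta(x_j\cdot y_i-x_i\cdot y_i)}\Big].$$

For $N\ge2$ i.i.d. pairs from $\pi$, define the *capacity* $C_N(\pi)$ by

$$\mathbb E\,\mathcal L_{\rm MCL}=2\log\big(1+(N-1)e^{-C_N(\pi)}\big).$$

As $N\to\infty$, $\mathcal L_{\rm MCL}-2\log N$ tends to $-2C_\infty(\pi)$ (Yi et al., 2026, Theorem S1), where

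$$C_\infty(\pi)=\beta\,\mathbb E[x\cdot y]-\tfrac12\mathbb E\log\mathbb E'e^{\beta x\cdot y'}-\tfrac12\mathbb E\log\mathbb E'e^{\beta x'\cdot y}.$$

Minimizing the loss is the same as maximizing the capacity.

**Definition 3** (Water Level). For a level $\ell\in(0,\sigma_1)$, put

$$r_i=\Big(1-\frac\ell{\sigma_i}\Big)_+,\qquad v_i=\frac\tau\ell\cdot\frac{r_i}{1+r_i},\qquad t_i=\beta\sigma_iv_i=\frac{r_i}{1-r_i^2},\qquad H(\ell)=-\frac12\sum_i\log(1-r_i^2),$$

with $r_i=0$ if $\sigma_i=0$, and let $k=\#\{i:\sigma_i>\ell\}$. The sum $\sum_iv_i$ decreases continuously from $\infty$ to $0$ as $\ell$ grows. The *water level* $\lambda$ is the level at which it equals $1$:

$$\sum_i\frac{(\sigma_i-\lambda)_+}{\lambda(2\sigma_i-\lambda)}=\frac1\tau,\tag{1}$$

where terms with $\sigma_i\le\lambda$ are zero. Since $H'(\ell)=-\beta\sum_iv_i$,

$$W(\tau):=\min_\ell\,[\beta\ell+H(\ell)]=\beta\lambda+H(\lambda).\tag{2}$$

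Unless stated otherwise, $W=W(\tau)$ and all quantities are evaluated at $\ell=\lambda$. We put $\rho=\sigma_1/\lambda$ and call the first $k$ principal directions the *effective shared space*.

**Remark 1** (Regular instances). Call an instance *$K$-regular* if at least $1/(K\tau)$ of the cosines are at least $1/K$. Pretrained models have $1/\tau\approx100$ and several hundred large cosines, so a small $K$ suffices. A $K$-regular instance has $\lambda\ge1/(3K)$, and hence $\rho\le3K$. Indeed, if $\lambda\le1/(2K)$, these directions have $r_i\ge\frac12$, so $1=\sum v_i\ge1/(3K\lambda)$.

## 3. Where the Shared Space Ends

### 3.1. The Optimal Loss

**Theorem 1.** *For all $\mathbb A,\mathbb B,\tau$ and all $2\le N\le\infty$,*

$$W-\Delta\;\le\;\sup_\pi C_N(\pi)\;\le\;W+1,\qquad \Delta=\min\Big\{\frac14\sum_it_i^4,\;\;4\log\rho+100\Big\}.$$

*For $N=\infty$, the upper bound is $W$. A single representation with $\hat x=\hat y$ and $\mathbb Ex=\mathbb Ey=0$ satisfies the lower bound for all $N$.*

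The proof is in Sec. B.1. On $K$-regular instances, $W\ge\beta/(3K)$ while $\Delta=O_K(1)$. In particular, the optimal expected loss is $\Theta_K(Ne^{-W})$ throughout the range $2\le N\le e^W$.

An error of order $\log\rho$ cannot be avoided. If $\mathbb A=\mathbb B$ is a line, keeping only the terms $y'=y$ and $x'=x$ shows that $C_\infty\le\log2$, whereas $W\ge\frac12\log(\rho/2)$.

> **Conclusion 1:** The principal angles and the temperature determine the optimal loss through one number $W$, at every batch size.

### 3.2. The COR

Define the *deficit* of $\pi$ as $D=W+1-C_N(\pi)$, or $D=W-C_\infty(\pi)$ when $N=\infty$. Call $\pi$ *near-optimal* if $C_N(\pi)\ge W-\Delta$, so that $D\le\Delta+1$. Every minimizer of the loss is near-optimal.

Let $m=(\hat x+\hat y)/2$ and $\delta=(\hat x-\hat y)/2$. Let $\mathcal G$ be the standard Gaussian law on $\mathbb R^k$. With independent noise $\xi\sim\mathcal G$, define the smoothed representation

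$$\omega_i=\sqrt{r_i}\,\frac{m_i}{\sqrt{v_i}}+\sqrt{1-r_i}\,\xi_i,\qquad i\le k.$$

**Theorem 2.** *For every $\pi$ and $2\le N\le\infty$,*

$$\frac\lambda\tau\,\mathbb E\|\delta\|^2+\sum_{i>k}\frac{\lambda-\sigma_i}\tau\,\mathbb Em_i^2+\mathrm{KL}(\omega\,\|\,\mathcal G)\le D.\tag{3}$$

*Moreover,*

$$\sum_{i=1}^d\big|\mathbb E\hat x_i^2-v_i\big|\le\frac{8\tau}\lambda\big(D+\sqrt{kD}\big),\tag{4}$$

*and the same holds for $\hat y$.*

The proof is in Sec. B.2. For near-optimal representations of regular instances, the theorem has three consequences.

- **Alignment.** We have $\mathbb E\|\hat x-\hat y\|^2=O_K(\tau)$. Thus the modalities have nearly the same principal coordinates, even along directions with large angles.
- **Energy.** The energy profile is $(v_i)$ up to a total error $O_K(\tau\sqrt k)$. This is $O(\sqrt\tau)$ when the dimension is proportional to $1/\tau$.
- **Shape.** The whole $k$-dimensional vector $\omega$ is within $O_K(1)$ nats of a Gaussian.

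By (1), a direction $j$ with $\sigma_j>0$ lies above the water level exactly when

$$\frac1\tau>\sum_{i<j}\frac{\sigma_i-\sigma_j}{\sigma_j(2\sigma_i-\sigma_j)}.$$

> **Conclusion 2:** The cut-off selected by the loss is $\epsilon=1-\lambda$. It depends on the temperature and on the spectrum of angles.

### 3.3. A Numerical Illustration

Table 10 of Yi et al. (2026), at variance threshold $0.01$, reports subspaces of dimensions $489$ and $459$ for CLIP ViT-L/14. There are $321$ cosines above $0.99$, $367$ above $0.8$ and $380$ above $0.7$.

Take $\tau=0.01$. These counts give $\sum v_i<0.77$ at level $0.8$ and $\sum v_i>1.03$ at level $0.7$. Hence

$$0.7<\lambda<0.8,\qquad367\le k\le380,\qquad W>70,\qquad\Delta<1.13.$$

So Theorem 1 determines the optimal $C_\infty$ for these subspaces to within $2\%$.

## 4. What Happens to the Modality Gap

Yi et al. model cones by fixing the vMF concentrations. A distribution-free version fixes the centroids $\mu_x=\mathbb Ex$ and $\mu_y=\mathbb Ey$. Their norms measure the concentration of the cones, and the angle between them is the modality gap $\Delta_\theta$ of Yi et al. Put

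$$\alpha=\sqrt{(1-\|\mu_x\|^2)(1-\|\mu_y\|^2)}.$$

**Theorem 3.** *Let $2\le N\le\infty$.*

*(a) Every $\pi$ satisfies $\|\mu_x\|^2+\|\mu_y\|^2\le2\tau D/\lambda$.*

*(b) Suppose $\sigma_5>0$, and prescribe any $\mu_x\in\mathbb A$ and $\mu_y\in\mathbb B$ of norm less than $1$. Over representations with these centroids,*

$$W(\tau/\alpha)-6\log(\sigma_1/\lambda^\circ)-100\;\le\;\sup C_N\;\le\;W(\tau/\alpha)+1,$$

*where $\lambda^\circ$ is the water level of the list $(\sigma_5,\sigma_6,\dots)$ at temperature $\tau/\alpha$.*

The proof is in Sec. B.3. On regular instances, part (a) gives $\|\mu_x-\mu_y\|=O_K(\sqrt\tau)$ for every near-optimal representation. The bounds in (b) do not involve $\Delta_\theta$. They differ by $O_K(1)$ once $\tau\le1/(8K)$, because the shortened list is then $2K$-regular.

> **Conclusion 3:** On regular instances, dimension collapse alone does not keep the centroids apart. Cones act as a change of temperature, and their angle changes the optimal capacity by a bounded amount.

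## 5. What Affects Pair Matching

Write $s=x\cdot y$ for the score of a positive pair. If two pairs both satisfy $\hat x=\hat y$, then

$$x\cdot y-x\cdot y'=\tfrac12\|m-m'\|_\sigma^2+\tfrac12(s-s').\tag{5}$$

An aligned pair can therefore be beaten only by a pair with a higher score. This accounts for the mismatches in Corollary 1 of Yi et al.: in their configuration, $s$ varies with the distance from the center of the cone. The full loss removes this variation.

**Theorem 4.** *For every $\pi$ and $2\le N\le\infty$,*

$$\mathbb E\,\mathbb E'|s-s'|\le40\rho\,\tau\,(D+1).$$

The proof is in Sec. B.4. Near-optimal scores are thus constant to within $O_K(\tau)$.

This rules out the most natural guess for the COR, a normalized Gaussian with variances $v_i$. Suppose $k\asymp1/\tau$ and the directions above a fixed water level are split evenly between two fixed, distinct angles. By the central limit theorem, the score of the normalized Gaussian fluctuates at order $\sqrt\tau$. Theorem 4 then forces its deficit to be at least of order $\tau^{-1/2}$. Our construction in Theorem S2 conditions the Gaussian on both its norm and its score.

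Finally, the effective shared space suffices for matching, and each of its directions contributes to capacity.

**Corollary 1.** *(a) Let $N<\infty$ and $\eta>0$. Project all samples onto their first $k$ principal directions and rank by inner product. A given pair in a batch of $N$ is mismatched, in either retrieval direction, with probability at most*

$$\frac4{\eta^2}\,\mathbb E\sum_{i>k}(\hat x_i^2+\hat y_i^2)+4Ne^{\eta W-C_N(\pi)}.$$

*(b) If $\pi$ uses only the first $j\ge1$ principal directions, then $C_N(\pi)\le W+1+\frac12\sum_{i>j}\log(1-r_i^2)$.*

The first term in (a) is controlled by (4).

> **Conclusion 4:** The loss protects pair matching by equalizing the scores of positive pairs.

## 6. Conclusion

Under dimension collapse, the contrastive loss distributes energy over principal directions by water-filling. The water level determines the optimal loss, the boundary of the shared space and the energy of each direction. The resulting picture of the COR is an aligned anisotropic Gaussian conditioned on its norm and its pair score. This picture holds uniformly in the batch size.

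## A. More Discussions

### A.1. Related Work

**Optimal representations.** Wang & Isola (2020) treat equal marginals on the whole sphere, and Zhao et al. (2026) give quantitative bounds near that optimum. Zhao et al. also use the decomposition of a pair into its midpoint and half-difference. Cai et al. (2026) and Koromilas et al. (2026) stress that the equal-marginal analysis does not transfer directly to two encoders. Betser et al. (2026) obtain Gaussian limits for fixed-dimensional projections in the isotropic, shared-encoder setting. Our bounds allow unequal marginals on different subspaces, cover finite batches, and control all $k$ coordinates jointly.

**Water-filling.** The principle goes back to Shannon's analysis of parallel Gaussian channels. Torralba & Weiss (2026) derive a water-filling rule for the last linear layer under a simplified contrastive loss, with a spectrum coming from the data and augmentations. We optimize the unmodified two-encoder loss over all laws, and obtain Gaussianity as a conclusion. The relation $t=r/(1-r^2)$ also describes entropic transport between equal Gaussians (Janati et al., 2020), which guided our upper bound.

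**Modality gap.** Liang et al. (2022) identified the gap. Chowers et al. (2026) argue from training dynamics that dimension collapse is neither necessary nor sufficient for it. Theorem 3(a) gives a quantitative statement about global optima. The construction in Theorem 3(b) trades constant coordinates against temperature, as the adapters of Bangachev et al. (2025) do. The matching upper bound shows that this construction is essentially optimal.

### A.2. Connections to the Theorems of Yi et al.

Their Theorem 4 assumes *intra-modal isometry*, $x\cdot x'=y\cdot y'$, and concludes that projections onto $\mathbb A\cap\mathbb B$ agree. Inequality (3) yields approximate versions of both properties without that assumption. Indeed, $|x\cdot x'-y\cdot y'|\le2\|\delta\|+2\|\delta'\|$, and the projections differ by at most $2\|\delta\|$.

Their Theorems 2 and 3 determine $\Delta_\theta$ from the loss of the center pair at fixed concentration. Our Theorem 3 concerns the full loss, so it does not contradict those statements. It does qualify their conclusion that dimension collapse is the source of the gap: a macroscopic distance between the centroids also requires something that keeps the cones concentrated.

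### A.3. Limitations

We fix the subspaces and allow every joint law, which corresponds to noiseless pairs and unrestricted encoders. The upper bounds hold for any data, but trained models need not be near-optimal in our sense. We describe minimizers up to the stated errors and do not identify them exactly. The constant $100$ is not optimized.

## B. Proofs

### B.1. Details of Theorem 1

#### B.1.1. Proof of Theorem 1

Since $ab\le(a+b)^2/4$ for real $a,b$, the midpoint $p=m$ satisfies the hypothesis of Theorem S1. Taking $\ell=\lambda$ and using $\|m\|\le1$ gives $C_\infty\le W$ for every law. Lemma 1 then gives $C_N\le W+1$.

For a law with $\hat x=\hat y$, put $Z=\mathbb E\,\mathbb E'e^{\beta(x\cdot y'-x\cdot y)}$. The two retrieval directions coincide, so Jensen's inequality gives $C_N\ge-\log Z$ for all $2\le N\le\infty$. Theorem S2 supplies a centered law with $-\log Z\ge W-\Delta$. ∎

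#### B.1.2. Auxiliary Theorems

Fix a level $\ell$. Let $\Gamma$ be the law of a jointly Gaussian pair $(g,g')$ with marginals $\mathcal G$ and cross-covariance $\operatorname{diag}(r_i)$. Its density with respect to $\mathcal G\otimes\mathcal G$ is the Mehler kernel

$$T(g,g')=e^{H(\ell)}\exp\sum_{i\le k}\Big[-\frac{t_i}2(g_i-g_i')^2+\frac{t_i(1-r_i)}2(g_i^2+g_i'^2)\Big].$$

We have $t_i=\beta\sigma_iv_i$ and $t_i(1-r_i)=\beta\ell v_i$. So for $p_i=\sqrt{v_i}\,g_i$,

$$\exp\Big[-\frac\beta2\sum_{i\le k}\sigma_i(p_i-p_i')^2\Big]=T(g,g')\exp\Big[-H(\ell)-\frac{\beta\ell}2\sum_{i\le k}(p_i^2+p_i'^2)\Big].\tag{6}$$

**Theorem S1.** *Evaluate Definition 3 at any level $\ell$. Let $p=p(z)\in\mathbb R^d$ be continuous, and suppose $(x-x')\cdot(y-y')\le\|p-p'\|_\sigma^2$ for all $z,z'$. For $i\le k$, put $g_i=p_i/\sqrt{v_i}$ and $\omega_i=\sqrt{r_i}\,g_i+\sqrt{1-r_i}\,\xi_i$. Then every $\pi$ satisfies*

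$$C_\infty(\pi)\le H(\ell)+\beta\sum_i\min(\sigma_i,\ell)\,\mathbb Ep_i^2-\mathrm{KL}(\omega\,\|\,\mathcal G).$$

*Proof.* **Step 1: Symmetrize.** By the Cauchy–Schwarz inequality,

$$-C_\infty\ge\mathbb E\log\mathbb E'\exp\beta\big[\tfrac12(x\cdot y'+x'\cdot y)-s\big].$$

The bracket equals $\frac12(s'-s)-\frac12(x-x')\cdot(y-y')$. The hypothesis and (6) therefore give

$$-C_\infty\ge-H(\ell)+\mathbb E\log\mathbb E'\big[T(g,g')e^{\Lambda(z,z')}\big],\tag{7}$$

where

$$\Lambda(z,z')=\frac\beta2(s'-s)-\frac\beta2\sum_i\min(\sigma_i,\ell)(p_i^2+p_i'^2)+\beta\sum_{i>k}\sigma_ip_ip_i'.$$

**Step 2: Factor the kernel.** Let $Q(g,\cdot)$ be the density of $\omega$ given $g$, with respect to $\mathcal G$. Two Gaussian steps of correlation $\sqrt{r_i}$ compose to one of correlation $r_i$, so

$$T(g,g')=\int Q(g,w)Q(g',w)\,\mathcal G(dw).$$

Let $f(w)=\mathbb E\,Q(g,w)$ be the density of $\omega$. Draw $z$, then $\omega$, and then $z''$ from the conditional law of $z$ given $\omega$. That conditional law has density $Q(g'',\omega)/f(\omega)$ with respect to $\pi$. Hence

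$$\mathbb E'[Te^\Lambda]=\mathbb E\big[f(\omega)e^{\Lambda(z,z'')}\,\big|\,z\big].$$

**Step 3: Apply Jensen's inequality.** The pairs $z,z''$ both have law $\pi$ and are conditionally i.i.d. given $\omega$. Therefore

$$\mathbb E\log\mathbb E'[Te^\Lambda]\ge\mathrm{KL}(\omega\|\mathcal G)+c(\pi)-\beta\sum_i\min(\sigma_i,\ell)\,\mathbb Ep_i^2,\tag{8}$$

where $c(\pi)=\beta\sum_{i>k}\sigma_i\,\mathbb E\big[\mathbb E[p_i\mid\omega]^2\big]\ge0$. Combining (7) and (8) proves the theorem. ∎

**Theorem S2.** *There is a law with $\hat x=\hat y$, invariant under $z\mapsto-z$, such that $-\log Z\ge W-\Delta$.*

*Proof.* **Step 1: The first bound.** Give $\hat x=\hat y$ independent, uniformly signed coordinates $\pm\sqrt{v_i}$. Then $Z=\prod_ie^{-t_i}\cosh t_i$. Since $\beta\lambda=\sum_it_i(1-r_i)$,

$$W+\log Z=\sum_i\big[\log\cosh t_i-t_ir_i-\tfrac12\log(1-r_i^2)\big].$$

As a function of $t=r/(1-r^2)$, each summand vanishes at $0$ and has derivative $\tanh t-r\le t-r=tr^2\le t^3$. Thus $W+\log Z\le\frac14\sum t_i^4$.

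**Step 2: Localize a Gaussian.** For the second bound, let $R=72$. By continuity, choose $\ell\in(\lambda,\sigma_1)$ with $\sum_iv_i+Rv_1=1$. For the rest of this proof, evaluate $r_i,v_i,t_i,k$ at this level. Then

$$\beta\ell v_1\le\tfrac12,\qquad t_1\le\frac1{1-r_1^2}\le\frac{\sigma_1}\ell\le\rho.$$

Let $g\sim\mathcal G$, $p_i=\sqrt{v_i}\,g_i$ and $q=p/\|p\|$. Define

$$U=\sum_{i\le k}\Big(\frac{v_i}{v_1},\frac{t_i}{t_1}\Big)(g_i^2-1)\in\mathbb R^2,\qquad\Omega=\{\|U\|\le R\}.$$

We have $\|p\|^2=1-Rv_1+v_1U_1$ and $\beta\|p\|_\sigma^2=\sum t_i+t_1U_2$. So on $\Omega$,

$$1-2Rv_1\le\|p\|^2\le1,\qquad0\le\beta\|q\|_\sigma^2-\beta\|p\|_\sigma^2\le2Rt_1.$$

Thus $\beta\sigma_1\|p\|^2$ and $\beta\|q\|_\sigma^2$ range over intervals of lengths at most $2Rt_1$ and $4Rt_1$. Cut both intervals into pieces of length at most $1$. This partitions $\Omega$ into $n\le145\cdot289\,\rho^2$ cells $\Omega_j$, each invariant under $g\mapsto-g$.

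**Step 3: Normalize within a cell.** Let $g,g'$ lie in one cell. Expanding both sides gives

$$\|p-p'\|_\sigma^2=\|p\|\|p'\|\,\|q-q'\|_\sigma^2+\big(\|p\|-\|p'\|\big)\big(\|p\|\|q\|_\sigma^2-\|p'\|\|q'\|_\sigma^2\big).$$

The last term is at most $\sigma_1\big|\|p\|^2-\|p'\|^2\big|\le\tau$. Hence $\|p-p'\|_\sigma^2\le\|q-q'\|_\sigma^2+\tau$.

Set $\hat x=\hat y=q$. Then $|s-s'|\le\tau$, and (5), (6) and (2) give

$$e^{\beta(x\cdot y'-x\cdot y)}\le e^{1-\beta\|p-p'\|_\sigma^2/2}\le e^{1+R-\beta\ell-H(\ell)}\,T(g,g')\le e^{1+R-W}\,T(g,g').$$

Conditioning $g$ on $\Omega_j$ therefore yields a law with $Z\le e^{1+R-W}\,\Gamma(\Omega_j\times\Omega_j)/\mathcal G(\Omega_j)^2$.

**Step 4: Choose a cell.** We have $\sum_j\mathcal G(\Omega_j)^2\ge\mathcal G(\Omega)^2/n$ and $\sum_j\Gamma(\Omega_j\times\Omega_j)\le\Gamma(\Omega\times\Omega)$. By Lemma 2, some cell of positive measure has ratio at most $16e^9\rho^2n$. For that cell,

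$$W+\log Z\le82+\log(16\cdot145\cdot289)+4\log\rho\le100+4\log\rho.\qquad∎$$

#### B.1.3. Technical Lemmas

**Lemma 1.** *Let $\pi_M$ be the empirical law of $M$ i.i.d. pairs from $\pi$. If $\mathbb E\,C_\infty(\pi_M)\le b$ for all $M\ge2$, then $C_N(\pi)\le b+1$ for all finite $N\ge2$.*

*Proof.* Let $F(n)$ be half the expected loss of $n+1$ pairs. The loss of $M$ pairs equals $2\log M-2C_\infty(\pi_M)$ exactly. Hence $F(n)\ge\log(n+1)-b$ for $n\ge1$.

Also, $F$ is the average of two sequences $\mathbb E\log(1+Y_1+\dots+Y_n)$ with exchangeable $Y_j>0$. The increment $\mathbb E\log\big(1+Y_{n+1}/(1+Y_1+\dots+Y_n)\big)$ is nonincreasing in $n$, as one sees by deleting $Y_n$ from the denominator. So $F$ is concave, and $F(0)=0$.

Put $u=ne^{-b-1}$. If $u\ge1$, then $F(n)\ge\log(eu)\ge\log(1+u)$. If $u<1$, let $n_0=\lfloor e^{b+1}\rfloor\ge n$. Then $F(n_0)\ge1$, and concavity gives $F(n)\ge n/n_0\ge u\ge\log(1+u)$. Take $n=N-1$. ∎

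The next lemma uses Fourier smoothing in the manner of Esseen. It needs no nondegeneracy assumption on the coefficients.

**Lemma 2.** *Let $c_1,\dots,c_k\in[0,1]^2$, $U=\sum_jc_j(g_j^2-1)$ and $\Omega=\{\|U\|\le72\}$. Then*

$$\Gamma(\Omega\times\Omega)\le16e^9(1-r_1^2)^{-2}\,\mathcal G(\Omega)^2.$$

*Proof.* For $\zeta\in\mathbb R^2$, put $u_j=\zeta\cdot c_j$. The characteristic function of $U$ is $\chi(\zeta)=e^{-\psi+\mathrm i\theta}$, where

$$\psi=\tfrac14\sum_j\log(1+4u_j^2),\qquad\theta=\sum_j\big(\tfrac12\arctan2u_j-u_j\big).$$

Let $w=1/24$, $\zeta\sim\mathcal N(0,w^2I_2)$ and $J=\mathbb E|\chi(\zeta)|$. Comparing Gaussian densities gives

$$\mathbb E|\chi(a\zeta)|\le a^{-2}J\qquad(0<a\le1).\tag{9}$$

**Step 1: $\mathcal G(\Omega)\ge J/4$.** Differentiation shows that $|u-\frac12\arctan2u|\le\frac13|u|\log(1+4u^2)$. Hence $|\theta|\le\frac{4\sqrt2}3\|\zeta\|\psi$.

If $\|\zeta\|\le\frac18$, then $4u_j^2\le1$, so $\psi(\zeta/2)\le\psi(\zeta)/2$. On this disk,

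$$|\chi|-\operatorname{Re}\chi\le\tfrac12\theta^2e^{-\psi}\le\tfrac1{36}\psi^2e^{-\psi}\le\tfrac1{16}e^{-\psi/2}\le\tfrac1{16}|\chi(\zeta/2)|.$$

Because $|\chi|$ is nonincreasing along rays,

$$\mathbb E\big[|\chi|;\|\zeta\|>\tfrac18\big]\le\mathbb P\big(\|\zeta\|>\tfrac18\big)\,J=e^{-9/2}J.$$

Together with (9), these bounds give

$$\mathbb Ee^{-w^2\|U\|^2/2}=\mathbb E\operatorname{Re}\chi(\zeta)\ge\big(1-\tfrac14-2e^{-9/2}\big)J\ge J/2.$$

Outside $\Omega$ we have $w\|U\|>3$. That region contributes at most $e^{-27/8}\,\mathbb Ee^{-w^2\|U\|^2/8}\le4e^{-27/8}J\le J/4$ to the left side, by (9). The remainder is at most $\mathcal G(\Omega)$.

**Step 2: The joint probability.** For standard normal variables $g,g'$ with correlation $r$,

$$\big|\mathbb Ee^{\mathrm i(ug^2+u'g'^2)}\big|^{-4}=\big(1+4(1-r^2)u^2\big)\big(1+4(1-r^2)u'^2\big)+4r^2(u+u')^2.$$

So under $\Gamma$, the characteristic function of $(U,U')$ has modulus at most $|\chi(a\zeta)||\chi(a\zeta')|$, where $a^2=1-r_1^2$. By (9),

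$$\Gamma(\Omega\times\Omega)\le e^9\,\mathbb E_\Gamma e^{-w^2(\|U\|^2+\|U'\|^2)/2}\le e^9a^{-4}J^2.$$

Step 1 completes the proof. ∎

### B.2. Details of Theorem 2

Apply Theorem S1 with $p=m$ and $\ell=\lambda$. Since $\|m\|^2=1-\|\delta\|^2$, this gives (3) for $N=\infty$.

The left side of (3) is convex in $\pi$: its first two terms are linear, and relative entropy is convex. Its expectation at $\pi_M$ is therefore at least its value at $\pi$. Lemma 1 now gives (3) for finite $N$.

For $i\le k$, let $\eta_i=\mathbb E\omega_i^2-1=\beta\lambda(1+r_i)(\mathbb Em_i^2-v_i)$. Independent centered Gaussians maximize entropy given coordinatewise second moments, so

$$D\ge\frac12\sum_{i\le k}\big(\eta_i-\log(1+\eta_i)\big)\ge\frac14\sum_{i\le k}\frac{\eta_i^2}{1+|\eta_i|}.$$

By Cauchy–Schwarz, $X=\sum|\eta_i|$ satisfies $X^2\le4D(k+X)$. Hence

$$\sum_{i\le k}|\mathbb Em_i^2-v_i|\le\frac\tau\lambda X\le\frac\tau\lambda\big(4D+2\sqrt{kD}\big).$$

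Next, (3) and $\lambda/\tau=\sum r_i/(1+r_i)\le k$ give

$$\sum_i|\mathbb E\hat x_i^2-\mathbb Em_i^2|\le2\,\mathbb E\|\delta\|\le2\sqrt{\tau D/\lambda}\le\frac{2\tau}\lambda\sqrt{kD}.$$

So the terms $i\le k$ of (4) sum to at most half its right side. Both $(\mathbb E\hat x_i^2)$ and $(v_i)$ sum to $1$, and $v_i=0$ for $i>k$. The remaining terms therefore contribute no more than the first $k$. The argument for $\hat y$ is identical. ∎

### B.3. Details of Theorem 3

**Step 1: Upper bounds.** For $a>0$, the function

$$p=\tfrac12\big[a(\hat x-\mathbb E_\pi\hat x)+a^{-1}(\hat y-\mathbb E_\pi\hat y)\big]$$

satisfies the hypothesis of Theorem S1. Apply that theorem, with this fixed function, to $\pi$ and to each $\pi_M$. With Lemma 1, this gives $C_N\le1+H(\ell)+\beta\ell\,\mathbb E\|p\|^2$ for all $N$.

We have $\mathbb E\|p\|^2\le\frac12\big[a^2(1-\|\mu_x\|^2)+a^{-2}(1-\|\mu_y\|^2)\big]$, and the infimum of the right side over $a$ is $\alpha$. Thus

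$$C_N\le1+H(\ell)+\alpha\beta\ell,$$

where the $1$ may be dropped for $N=\infty$. Minimizing over $\ell$ proves the upper bound in (b). Taking $\ell=\lambda$ and using $\alpha\le1-\frac12(\|\mu_x\|^2+\|\mu_y\|^2)$ proves (a).

**Step 2: Lower bound.** Let $\tilde{\mathbb A}\subseteq\mathbb A$ and $\tilde{\mathbb B}\subseteq\mathbb B$ consist of the vectors orthogonal to both centroids. Each has codimension at most $2$, so interlacing of singular values gives $\sigma_{i+4}\le\tilde\sigma_i\le\sigma_i$.

Let $\tilde\lambda$ and $\tilde W$ belong to these subspaces at temperature $\tau/\alpha$. Since $v_i$ is nondecreasing in $\sigma_i$, we have $\tilde\lambda\ge\lambda^\circ$. Each of the first four terms of $H(\tilde\lambda)$ is at most $\frac12\log(\sigma_1/\tilde\lambda)$, and interlacing bounds the others by those of the smaller subspaces. Hence

$$W(\tau/\alpha)\le\alpha\beta\tilde\lambda+H(\tilde\lambda)\le\tilde W+2\log(\sigma_1/\lambda^\circ).$$

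Take the centered law $(\tilde x,\tilde y)$ that Theorem 1 provides for $\tilde{\mathbb A},\tilde{\mathbb B}$ at temperature $\tau/\alpha$, and set

$$x=\mu_x+\sqrt{1-\|\mu_x\|^2}\;\tilde x,\qquad y=\mu_y+\sqrt{1-\|\mu_y\|^2}\;\tilde y.$$

These are unit vectors with the prescribed centroids, and $x\cdot y'=\mu_x\cdot\mu_y+\alpha\,\tilde x\cdot\tilde y'$. The constant cancels from the loss. Therefore $C_N\ge\tilde W-4\log(\sigma_1/\lambda^\circ)-100$, which proves (b). ∎

### B.4. Details of Theorem 4

#### B.4.1. Proof of Theorem 4

We use the notation of Theorem S1 with $p=m$ and $\ell=\lambda$.

**Step 1: Split at the median.** Write $\pi=\frac12(\pi^0+\pi^1)$, where $s$ is at most its median under $\pi^0$ and at least its median under $\pi^1$. An atom at the median is divided as needed. Put $S=\beta(\mathbb E_{\pi^1}s-\mathbb E_{\pi^0}s)$. The triangle inequality through the median gives $\beta\,\mathbb E\,\mathbb E'|s-s'|\le S$.

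Let $\mathrm{KL}_j$ denote $\mathrm{KL}(\omega\|\mathcal G)$ under $\pi^j$, and define

$$G_j=\mathrm{KL}_j+c(\pi^j),\qquad I_{jl}=\beta\lambda+\mathbb E_{z\sim\pi^j}\log\mathbb E_{z'\sim\pi^l}[Te^\Lambda],\qquad E=W-C_\infty(\pi)+\log2.$$

Restricting the inner expectation in (7) to one half of $\pi$ costs $\log2$. Hence

$$2E\ge I_{00}+I_{11},\qquad2E\ge I_{01}+I_{11}.\tag{10}$$

By (8), $I_{jj}\ge G_j\ge0$. In particular, $G_0+G_1\le2E$.

**Step 2: The lower half must compete with the upper half.** Take $z\sim\pi^0$, $\omega$ and $\tilde\omega$ from Lemma 3. Draw $z'$ from the conditional law under $\pi^1$ given the observation $\tilde\omega$, so that $z'\sim\pi^1$. If $f_1$ is the density of $\tilde\omega$, the factorization of $T$ gives

$$\mathbb E_{\pi^1}[Te^{\Lambda(z,\cdot)}]=\int Q(g,w)\,f_1(w)\,\mathbb E_{\pi^1}\big[e^{\Lambda(z,\cdot)}\,\big|\,w\big]\,\mathcal G(dw).$$

Use the Gibbs inequality $\log\mathbb E_Pe^\varphi\ge\mathbb E_{\tilde P}\varphi-\mathrm{KL}(\tilde P\|P)$, where $P$ and $\tilde P$ are the laws of $\omega$ and $\tilde\omega$ given $z$. With Jensen's inequality and Lemma 3, it gives

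$$I_{01}\ge\beta\lambda+\mathrm{KL}_1+\mathbb E\Lambda(z,z')-4\rho(\mathrm{KL}_0+\mathrm{KL}_1).$$

The first term of $\Lambda$ has expectation $S/2$, and the second is at least $-\beta\lambda$. By conditional independence, the third has expectation

$$\beta\sum_{i>k}\sigma_i\,\mathbb E\big[\mathbb E[p_i\mid\omega]\,\mathbb E[p_i'\mid\tilde\omega]\big]\ge-\tfrac12\big(c(\pi^0)+c(\pi^1)\big).$$

Thus $I_{01}\ge S/2-4\rho(G_0+G_1)\ge S/2-8\rho E$. By (10), $S\le20\rho E$. That is,

$$C_\infty(\pi)\le W+\log2-\frac\beta{20\rho}\,\mathbb E\,\mathbb E'|s-s'|.\tag{11}$$

This proves the theorem for $N=\infty$.

**Step 3: Finite batches.** Apply (11) to $\pi_M$. The expected value of its last term is $1-1/M\ge\frac12$ times the value at $\pi$. Lemma 1 gives $C_N\le W+1+\log2-\frac\beta{40\rho}\,\mathbb E\,\mathbb E'|s-s'|$, as required. ∎

#### B.4.2. Proof of Corollary 1

(a) By Markov's inequality, the discarded parts of $x$ and $y$ both have norm at most $\eta/2$, except with probability bounded by the first term.

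On that event, projection changes each score involving $x$ or $y$ by at most $\lambda\eta/2$, because $\sigma_i\le\lambda$ for $i>k$. A mismatch after projection then implies that some negative originally scored at least $s-\lambda\eta$. The loss of the pair is therefore at least $\log(1+e^{-\beta\lambda\eta})\ge\frac12e^{-\eta W}$. Its expectation is at most $2Ne^{-C_N}$, so Markov's inequality gives the second term.

(b) Apply Theorem 1 to the spans of the first $j$ principal vectors, and bound the minimum in (2) by its value at the original $\lambda$. ∎

#### B.4.3. Technical Lemma

**Lemma 3.** *Let $z\sim\pi^0$, with smoothed representation $\omega$. There is a variable $\tilde\omega$, distributed as the smoothed representation under $\pi^1$ and independent of $z$ given $\omega$, such that*

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\tilde\omega\mid z)\,\|\,\operatorname{law}(\omega\mid z)\big)\le4\rho(\mathrm{KL}_0+\mathrm{KL}_1).$$

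*Proof.* We couple two processes through their drifts, following Föllmer's method (see Lehec, 2013). Put $\nu_i=r_i/(1-r_i)$ and $\theta_i=\sqrt{\nu_i}\,g_i$. Let $Y_u=u\theta+B_u$ for $0\le u\le1$, where $B$ is an independent Brownian motion. Then we may take $\omega_i=\sqrt{1-r_i}\,Y_{1,i}$.

Let $\mathsf d_j(u,y)=\mathbb E_{\pi^j}[\theta\mid Y_u=y]$. It is bounded and Lipschitz in $y$, because $\theta$ is bounded. If instead $g\sim\mathcal G$, the conditional mean is $\mathsf d_*(u,y)_i=\nu_iy_i/(1+\nu_iu)$. We use three standard facts.

1. Under $\pi^j$, the process $Y_u-\int_0^u\mathsf d_j(w,Y_w)\,dw$ is a Brownian motion. This is the innovation theorem (Liptser & Shiryaev, 2001).
2. We have $\mathrm{KL}_j=\frac12\mathbb E_{\pi^j}\int_0^1\|(\mathsf d_j-\mathsf d_*)(u,Y_u)\|^2du$ (Verdú, 2010). This also follows from Girsanov's theorem, since the path given $Y_1$ is a Brownian bridge under every prior.
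3. If $V$ is adapted and absolutely continuous with $V_0=0$, the relative entropy of $B+V$ with respect to $B$ is at most $\frac12\mathbb E\int_0^1\|\dot V_u\|^2du$ (Lehec, 2013).

Run $Y$ under $\pi^0$, and let $\bar B$ be its innovation process from Fact 1. Let $\tilde Y$ be the strong solution of

$$d\tilde Y=\mathsf d_1(u,\tilde Y)\,du+d\bar B,\qquad\tilde Y_0=0.$$

It has the law of $Y$ under $\pi^1$. Put $\tilde\omega_i=\sqrt{1-r_i}\,\tilde Y_{1,i}$. This is a function of the path $Y$, which is independent of $z$ given $Y_1$.

The difference $V=\tilde Y-Y$ satisfies $\dot V=\mathsf d_*(u,V)+\mathsf e$, where

$$\mathsf e(u)=(\mathsf d_1-\mathsf d_*)(u,\tilde Y_u)-(\mathsf d_0-\mathsf d_*)(u,Y_u).$$

By Fact 2, $\mathbb E\int_0^1\|\mathsf e\|^2du\le4(\mathrm{KL}_0+\mathrm{KL}_1)$. Solving the linear equation in each coordinate gives

$$\dot V_i(u)=\mathsf e_i(u)+\nu_i\int_0^u\frac{\mathsf e_i(w)}{1+\nu_iw}\,dw.$$

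By Cauchy–Schwarz, the second term is at most $\sqrt{\nu_i}\,\|\mathsf e_i\|_{L^2}$ in absolute value. Since $1+\nu_i=\sigma_i/\lambda\le\rho$, we obtain $\|\dot V_i\|_{L^2}^2\le2\rho\|\mathsf e_i\|_{L^2}^2$.

Given $z$, we have $\tilde Y_u=u\theta+B_u+V_u$ with $V$ adapted. Apply Fact 3, pass to the endpoints by the data-processing inequality, and average over $z$. ∎
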